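# A Harmonic-Mean Lower Bound for Continuous Encoders in Terahertz Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wideband terahertz (THz) federated learning, channel inversion amplifies noise by $\Phi_1$, the reciprocal of the harmonic mean of the subcarrier SNRs. Baydas and Akan identified this bottleneck through an upper bound for one linear scheme. This paper proves a converse for nonlinear schemes. For every fixed, memoryless, continuous encoder under an energy constraint, and every unbiased decoder, the worst-case variance on unit updates is at least $(1-1/q)\Phi_1-1$, where $q$ is the number of symbols per subcarrier. Inversion attains $\Phi_1$ when the gains are deterministic. If the encoder is drawn at random from $M$ continuous maps, the bound holds with $\Phi_M$, computed over the best $1/M$ of the band. For smooth non-convex learning with such encoders, every server, biased or not, needs $\Omega\big((1+\Phi_M)/\varepsilon^2\big)$ rounds to reach squared gradient norm $\varepsilon$. This last bound assumes small $\varepsilon$, high dimension, one stochastic gradient per round, and a common encoder and channel law. It is tight for bounded $M$ and bounded relative fading variance. The proofs combine a Borsuk–Ulam theorem on binary trees with a multiscale information inequality.

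## I. Introduction

THz uplinks offer federated learning (FL) very wide bands, but beam squint and molecular absorption make these bands uneven. Baydas and Akan [1] analyzed FL with the update spread over OFDM subcarriers and each subcarrier inverted at the server. Their convergence bound is governed by the harmonic mean of the SNRs, so one spectral hole can dominate it. They conclude that extra bandwidth can be harmful and that aggregation should accept some bias. Since their result is an upper bound, it leaves open whether a better transmitter or server removes the bottleneck. Natural candidates include linear precoders [2], companders, and neural joint source–channel encoders [3]. These are typically continuous maps of the update.

Existing converses do not settle the question. For convex optimization over a flat Gaussian channel, [4] proves a capacity-based bound for general encoders and a stronger bound for linear ones. Estimation bounds in terms of mutual information appear in [5]. However, capacity barely changes when a few subcarriers fade, so these bounds cannot detect a hole. The non-convex bounds of [6], [7] involve no channel, and [8] treats a worst-case compressor from a class, rather than every encoder a designer might choose.

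Continuity has been studied separately. By the Borsuk–Ulam theorem, fewer than $d$ fixed continuous measurements cannot determine a vector in $\mathbb R^d$ [9]. Adaptive measurements escape this obstruction [10], and [11] studies them under bounded deterministic noise. Continuous encoders for over-the-air function computation are considered in [12]. To our knowledge, no earlier bound shows that nonlinear encoders must pay for the sum of the inverse SNRs. Our contributions are as follows.

- For every continuous encoder we construct an update distribution that is hard at all SNR levels at once (Theorem III.2).
- We deduce a harmonic-mean lower bound on the worst-case aggregation variance, with client-specific channels and encoders. For deterministic gains its leading constant is sharp as $q$ and the penalty grow (Theorem IV.1).
- For clients with a common encoder and channel law, we prove a high-dimensional non-convex lower bound against arbitrary servers (Theorem IV.2).
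- We quantify the escape through randomization. With $M$ encoder states, the best $1/M$ of the band sets the penalty. One shared random bit per transmission therefore bypasses holes covering up to half the band, without bias.

Sec. II gives the model and Sec. III constructs the hard update. Sec. IV states the variance and convergence bounds, Sec. V applies them to beam squint, and Sec. VI concludes. Proofs are in the appendices.

## II. System Model

### A. Federated Learning Topology

A server and $N$ clients minimize $f=\frac1N\sum_i f_i$ on $\mathbb R^d$, where $f(0)-\inf f\le\Delta$. In each round the server broadcasts a point $w$ without error. Each client independently draws one unbiased stochastic gradient $g_i$ of $f_i$ at $w$. We assume

$$
\begin{aligned}
\text{A1: }&\ \|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\|,\\
\text{A2: }&\ \mathbb E\|g_i-\nabla f_i(w)\|^2\le\sigma^2,\\
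\text{A3: }&\ \tfrac1N\textstyle\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le G^2 .
\end{aligned}
$$

As in [7], any gradient law with these properties is allowed. The server may choose its queries and its output $\hat w$ by any randomized rule.

### B. THz Uplink

Each client has a separate uplink with $N_c$ subcarriers. A subcarrier carries $q\ge2$ real symbols per round, for $D=qN_c$ symbols in total. The input $u\in\mathbb R^D$ is received as

$$
Y_a=H_au_a+Z_a,\qquad a=1,\dots,D,\qquad Z\sim\mathcal N(0,I).
$$

The random vector $H$ covers path loss, absorption, squint, jitter, fading and erasures. Its entries may be arbitrarily correlated. Gains and noise are independent of each other and of the input, and are drawn afresh for each transmission. The server may know $H$, while clients know only its law.

Let $s_a=\mathbb EH_a^2\in(0,\infty)$. The symbols of subcarrier $n$ share the value $s_a=\mathrm{SNR}_n$. We order subcarriers and symbols from strongest to weakest. The upper bounds also use $\kappa=\max_a s_a/(\mathbb EH_a)^2$, which equals $1$ for deterministic gains.

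### C. Continuous Encoders

An **$M$-state encoder** consists of probabilities $\pi_1,\dots,\pi_M>0$ and measurable maps $\phi_1,\dots,\phi_M:\mathbb R^d\to\mathbb R^D$. Each map is continuous on every sphere centered at the origin, and

$$
\sum_m\pi_m\|\phi_m(g)\|^2\le d\qquad\text{for all } g. \tag{1}
$$

To send $g$, a client draws a fresh state $m\sim\pi$ and transmits $\phi_m(g)$. The server's **reception** consists of the channel output, $m$, $H$, and the exact norm $\|g\|$. No modulus of continuity is assumed. The encoder has no memory and no input other than $g$ and $m$. A fixed encoder, including one with a frozen interleaver, has $M=1$.

Throughout, $n_M=d/(qM)$ is an integer no larger than $N_c$. Define

$$
\Phi_M=\frac1{n_M}\sum_{n=1}^{n_M}\frac1{\mathrm{SNR}_n},
\qquad
\Phi_M^-=\Big(1-\frac1{qM}\Big)\Phi_M. \tag{2}
$$

The setting of [1] is $d=D$. There $1/\Phi_1$ is the harmonic mean over the whole band, and $1/\Phi_M$ is the harmonic mean over its best $1/M$.

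## III. Statistical Structure of a Hard Update

A nonlinear encoder may route different updates to different subcarriers, so the hard distribution must depend on the encoder. We build it as a random walk whose later steps are invisible on the stronger subcarriers.

Fix $r\ge1$ and independent uniform signs $\xi_1,\dots,\xi_J$, where $J=r(r+1)/2$. Divide the times into $r$ consecutive *stages*, with $r+1-j$ times in stage $j$. Let $j(t)$ be the stage of time $t$.

**Lemma III.1 (Triangular random walk).** *Let $\psi_1,\dots,\psi_{r-1}:\mathbb R^{r+1}\to\mathbb R$ be continuous, and let $\delta_1,\dots,\delta_r\ge0$. There are unit vectors $\theta_t=\theta_t(\xi_1,\dots,\xi_{t-1})$ such that $X=\sum_t\delta_{j(t)}\xi_t\theta_t$ has the following properties.*

*(a) The vectors $\theta_t$ within each stage are orthonormal.*

*(b) $\|X\|^2=\sum_j(r+1-j)\delta_j^2$ for every choice of signs.*

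*(c) $\psi_n(X)$ is determined by the signs in stages $1,\dots,n$.*

The proof uses the tree symmetry behind Gromov's waist inequality [13], in the form given by Klartag [14]. Here the equations change with depth: each stage gives up one orthogonality condition in order to freeze one more channel input.

Let $v_1\le\dots\le v_{MD}$ be the list containing $M$ copies of each number $1/(ds_a)$. Its first $d$ entries end with $qM$ equal values, so

$$
v_1+\dots+v_d=\Phi_M,\qquad v_d\le\Phi_M/(qM). \tag{3}
$$

**Theorem III.2 (Hard update).** *Fix an $M$-state encoder, a radius $\rho>0$, and a subspace of $\mathbb R^d$ of dimension $r+1\ge2$. There is a finitely supported, mean-zero random unit vector $X$ in this subspace with the following property. Let $Y$ be the receptions of $\ell\ge0$ independent transmissions of $\rho X$. Let $S$ be any side information with values in a finite set $\mathcal S$. Then*

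$$
\mathbb E\big\|\mathbb E[X\mid Y,S]\big\|^2\le\frac{\ell+2v_r\ln|\mathcal S|}{v_1+\dots+v_r}. \tag{4}
$$

*In particular, for $r=d-1$ and no side information, the left side is at most $\ell/\Phi_M^-$.*

All the stages matter. A single threshold between strong and weak symbols would replace the denominator by $\max_j(r+1-j)v_j$. When $d=D$, $M=1$ and $\mathrm{SNR}_n\propto N_c+1-n$, this loses a factor of order $\ln N_c$.

## IV. Aggregate Statistics

### A. A Reference Scheme

The upper bounds use *block hopping*, a form of the sampled analog transmission in [4]. Split $g$ into $M$ equal blocks $g^{(m)}$ and draw $m$ uniformly. Send $\sqrt{Md}\,g^{(m)}/\|g\|$ on the best $d/M$ symbols, or zero if $g=0$. This satisfies (1).

The server fills block $m$ of $\hat g$ with $\|g\|\sqrt{M/d}\;Y_a/\mathbb EH_a$ and sets the other blocks to zero. Since $\mathbb EY_a^2=s_au_a^2+1$ for input $u_a$,

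$$
\mathbb E\hat g=g,\qquad \mathbb E\|\hat g\|^2\le B\|g\|^2,\qquad B=\kappa(\Phi_M+M). \tag{5}
$$

For $M=1$ this is channel inversion.

### B. Variance and Bias

**Theorem IV.1 (Harmonic-mean converse).**

*(a) Let each client $i$ have its own channel law and its own $M$-state encoder, and let it send a vector $x_i$ in the unit ball once. Every estimator $\hat x$ that is unbiased for $\bar x=\frac1N\sum_ix_i$ at all such inputs satisfies*

$$
\sup_{x_1,\dots,x_N}\mathbb E\|\hat x-\bar x\|^2\ \ge\ \frac1{N^2}\sum_{i=1}^N\big(\Phi^-_{i,M}-1\big). \tag{6}
$$

*Block hopping attains at most $\frac1{N^2}\sum_i\big(\kappa_i(\Phi_{i,M}+M)-1\big)$.*

*(b) On one link with an $M$-state encoder, every estimator, biased or not, satisfies*

$$
\sup_{\|x\|\le1}\mathbb E\|\hat x-x\|^2\ge1-1/\Phi_M^- .
$$

*Rescaled block hopping attains at most $1-1/B$.*

For deterministic gains, the two bounds in (a) have ratio tending to one as $q\to\infty$ and $\min_i\Phi_{i,M}/M\to\infty$. Thus, when spectral holes dominate, no fixed continuous encoder improves even the leading constant of channel inversion. On a link with $\Phi_M^-\le1$, the lower bounds of this theorem say nothing.

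Continuity cannot be dropped. Take deterministic gains and a unit vector $x$. Send the heavier half of $x$, scaled by $\sqrt{d/2}$, on the best $d/2$ symbols. Identify that half by sending $\pm\sqrt{d/2}$ on the next symbol. This flag is misread with probability $p_e\le\exp(-ds_{d/2+1}/4)$. Inversion gives $\mathbb E\langle x,\hat x\rangle\ge\frac12-p_e$ and $\mathbb E\|\hat x\|^2\le1+\Phi_2$. After rescaling, this one-state discontinuous encoder has error at most $1-(\frac12-p_e)^2/(1+\Phi_2)$, however large $\Phi_1$ is.

### C. Non-convex Convergence

A one-round bound does not by itself limit learning. A server could combine many rounds, or choose queries that move the gradient to inputs the encoder handles well. The next theorem shows that neither strategy helps in the worst case.

**Theorem IV.2 (Round complexity).** *Suppose that all clients have the same channel law and use the same $M$-state encoder. Put*

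$$
T_*=\frac{L\Delta\,\sigma^2\,(1+\Phi_M)}{N\varepsilon^2}.
$$

*(a) There are absolute constants $c,C>0$ for which the following holds. Assume*

$$
\varepsilon\le c\min\Big\{L\Delta,\frac{\sigma^2}N,\frac{\sigma^4}{L\Delta}\Big\},\qquad
q\ge\frac C\varepsilon\Big(L\Delta\ln T_*+(1+\Phi_M)\sigma^2\Big). \tag{7}
$$

*Then for every encoder and every server using at most $cT_*$ rounds, some instance with $G=0$ has $\mathbb E\|\nabla f(\hat w)\|^2>\varepsilon$.*

*(b) SGD with block hopping attains $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon$ on every instance once*

$$
T\ge\frac{4L\Delta}{\varepsilon}\Big(1+\frac BN\Big)+\frac{8L\Delta B(\sigma^2+G^2)}{N\varepsilon^2}.
$$

Under (7), the optimal number of rounds is therefore $\Theta(T_*)$ whenever $\kappa=O(1)$, $G=O(\sigma)$ and $M=O(1+\Phi_M)$.

## V. Design Inequalities and Physical Instantiation

### A. A Necessary SNR Condition

The total-SNR inequality of [1] is a sufficient condition for one scheme. Under the hypotheses of Theorem IV.2(a), every system that guarantees accuracy $\varepsilon$ in $T$ rounds must satisfy

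$$
1+\Phi_M\le\frac{N\varepsilon^2T}{c\,L\Delta\sigma^2}.
$$

The scheme of [1] redraws its interleaver in each round, so it has many states. It still pays $\Phi_1$, because it inverts every subcarrier. Equation (5) shows that this cost is avoidable with such randomness. Theorems IV.1 and IV.2 show that it is unavoidable once the continuous encoder is frozen.

### B. Beam Squint

Let $d=D$, and let the band extend to the first nulls of the squinted beam. Take deterministic gains with SNR equal to $\bar s\,(\sin\pi t/\pi t)^2$. Here $t$ runs over the midpoints of $N_c$ equal subintervals of $[-1,1]$, and $4\mid N_c$. The two edge subcarriers have SNR at most $\bar s/(N_c-1)^2$, while the central half have SNR at least $4\bar s/\pi^2$. Hence

$$
\Phi_1\ge\frac{2(N_c-1)^2}{N_c\,\bar s},\qquad \Phi_2\le\frac{\pi^2}{4\bar s}.
$$

For $N_c=128$, $\bar s=1$ and $q\ge1000$, every fixed continuous encoder with an unbiased decoder has worst-case variance above $250$ on one link. Two-state hopping is unbiased and has variance below $3.5$.

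### C. Bandwidth Expansion

Fix $d$, the energy budget and the subcarrier spacing. Adding subcarriers cannot increase $\Phi_M$, and adding ones weaker than the best $n_M$ leaves it unchanged. In the regimes where our bounds match, poor band edges thus neither harm an optimal system nor give it a significant gain.

## VI. Conclusion

For memoryless continuous encoders, the analysis gives three conclusions.

- *Nonlinearity does not remove the bottleneck.* When holes dominate and gains are deterministic, channel inversion has asymptotically optimal worst-case variance among unbiased schemes with a fixed encoder.
- *The server cannot remove it either.* With a common encoder and channel law, the penalty multiplies the high-dimensional non-convex round complexity of every server.
- *A few encoder states can.* With $M$ states, the penalty is set by the best $1/M$ of the band, and no bias is needed.

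Theorem IV.2 does not cover local steps, error feedback, or encoders adapted to channel feedback. It also does not cover clients with different holes, where the SNR weighting of [1] can help. The exact variance for small $\Phi_M$ remains open.

## Appendix A: Proof of Lemma III.1

We use the following result [14, Theorem 2.1]. Let a finite group act smoothly and freely on a closed connected $n$-manifold, and by linear isometries on $\mathbb R^n$. Suppose some smooth equivariant map to $\mathbb R^n$ has $0$ as a regular value and vanishes on exactly one orbit. Then every continuous equivariant map to $\mathbb R^n$ has a zero.

*Step 1: The group action.* Take the complete binary tree of depth $J$, and write $u'$ for the sibling of a non-root node $u$. Define two spaces of families indexed by non-root nodes:

- $\mathcal M$ consists of the families of unit vectors $e_u\in\mathbb R^{r+1}$ with $e_{u'}=-e_u$.
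- $\mathcal V$ consists of the families $a_u\in\mathbb R^r$ with $a_{u'}=-a_u$.

Both have dimension $r(2^J-1)$, and $\mathcal M$ is a product of $r$-spheres. The $2^{2^J-1}$ automorphisms of the tree act on both by permuting nodes. The action on $\mathcal M$ is free, because a moved node of least depth is sent to its sibling.

Let $a_u$ be the first $r$ coordinates of $e_u$. This equivariant map has exactly $2^{2^J-1}$ zeros, all regular, so they form one orbit. Hence every continuous equivariant map $\mathcal M\to\mathcal V$ has a zero.

*Step 2: The equations.* Give each node the stage of its depth. Let $x_u$ be the sum of the steps $\delta_{j(\tilde u)}e_{\tilde u}$ along the path from the root to $u$. Let $\bar\psi_n(u)$ be the mean of $\psi_n(x_{\rm leaf})$ over the leaves of the subtree at $u$. For $u$ in stage $j$, let $a_u$ list the following numbers, padded with zeros:

1. $\langle e_u,x_{\mathrm{parent}(u)}\rangle$;
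2. $\langle e_u,e_{\tilde u}\rangle$ for the proper ancestors $\tilde u$ in stage $j$, ordered by depth;
3. $\bar\psi_n(u)-\bar\psi_n(u')$ for $n=1,\dots,j-1$.

There are at most $1+(r-j)+(j-1)=r$ numbers. Each is continuous and changes sign when $u$ is replaced by $u'$. The definition commutes with tree automorphisms. By Step 1, some configuration makes them all vanish.

*Step 3: The walk.* Let the signs choose a path from the root, and let $\theta_t$ be the vector at the child chosen by $\xi_t=+1$. Item 2 gives (a). Item 1 and Pythagoras' theorem give (b). By item 3, siblings in every stage after $n$ have equal means of $\psi_n$. Induction upward from the leaves gives (c). ∎

## Appendix B: Proof of Theorem III.2

*Step 1: Pooling the states.* Index the pairs $(m,a)$ by $n=1,\dots,MD$ so that $v_n=1/(ds_a)$. For unit $x$ in the subspace, set

$$
\psi_n(x)=\sqrt{\pi_m/d}\;\phi_{m,a}(\rho x),\qquad
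\tilde H_n=\sqrt{d/\pi_m}\;H_a\mathbf 1\{\text{state}=m\}.
$$

Then $\sum_n\psi_n(x)^2\le1$ and $\mathbb E\tilde H_n^2=1/v_n$. Add independent pure-noise outputs for the inactive states. A transmission now reveals the state, the gains, and $\tilde H_n\psi_n(x)+Z_n$ for every $n$.

Extend each $\psi_n$ to the subspace by positive homogeneity. Put $V=v_1+\dots+v_r$ and $v_0=0$, and apply Lemma III.1 with $\delta_j^2=(v_j-v_{j-1})/V$. Then $\mathbb EX=0$, and $\|X\|=1$ by (b).

*Step 2: The information budget.* Let $\mathcal Y_0$ be generated by the states and gains of all $\ell$ transmissions. For $1\le n<r$, obtain $\mathcal Y_n$ from $\mathcal Y_{n-1}$ by adding the $\ell$ outputs with index $n$. Obtain $\mathcal Y_r$ by adding all remaining outputs and $S$.

Put $I_n=I(\xi;\mathcal Y_n\mid\mathcal Y_{n-1})$, in nats. Mutual information is at most the mean divergence from the pure-noise law. So the outputs with index $n$ contribute at most $\ell\,\mathbb E\psi_n(X)^2/(2v_n)$, while $S$ contributes at most $\ln|\mathcal S|$. Since $v_r\le v_n$ for $n\ge r$,

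$$
\sum_{n=1}^r2v_nI_n\le\ell+2v_r\ln|\mathcal S|. \tag{8}
$$

*Step 3: Decomposing the correlation.* Let $\hat x=\mathbb E[X\mid\mathcal Y_r]$ and $\zeta_t=\langle\theta_t,\hat x\rangle$. Let $\mathcal H_{t,n}$ be generated by $\mathcal Y_n$ and $\xi_1,\dots,\xi_{t-1}$. For $j(t)\le n\le r$, define

$$
\xi_{t,n}=\mathbb E[\xi_t\mid\mathcal H_{t,n}]-\mathbb E[\xi_t\mid\mathcal H_{t,n-1}],
$$

and define $\zeta_{t,n}$ in the same way from $\zeta_t$.

By property (c), $\mathbb E[\xi_t\mid\mathcal H_{t,j(t)-1}]=0$. Also, $\zeta_t$ is $\mathcal H_{t,r}$-measurable. Orthogonality of martingale differences gives

$$
\mathbb E\|\hat x\|^2=\mathbb E\langle X,\hat x\rangle=\sum_t\sum_{n\ge j(t)}\delta_{j(t)}\,\mathbb E[\xi_{t,n}\zeta_{t,n}]. \tag{9}
$$

Pinsker's inequality gives $\mathbb E\xi_{t,n}^2\le2I(\xi_t;\mathcal Y_n\mid\mathcal H_{t,n-1})$. By the chain rule in $t$ and (8),

$$
\sum_t\sum_{n\ge j(t)}v_n\,\mathbb E\xi_{t,n}^2\le\ell+2v_r\ln|\mathcal S|. \tag{10}
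$$

*Step 4: Counting the estimator's energy once.* Directions in different stages need not be orthogonal, so Bessel's inequality cannot be applied to all of them together. Instead, let $\mathcal G_n$ be generated by $\mathcal Y_n$ and the signs in stages $1,\dots,n$. Put

$$
\hat x_n=\mathbb E[\hat x\mid\mathcal G_n],\qquad Q_n=\mathbb E\|\hat x_n-\hat x_{n-1}\|^2 .
$$

Then $\sum_nQ_n\le\mathbb E\|\hat x\|^2$. For $t$ in stage $j$ and $n\ge j$, we have

$$
\mathcal G_{j-1}\subseteq\mathcal H_{t,j-1}\subseteq\mathcal H_{t,n}\subseteq\mathcal G_n,
$$

and $\theta_t$ is $\mathcal H_{t,j-1}$-measurable. So the orthogonal projection $\mathbb E[\cdot\mid\mathcal H_{t,n}]-\mathbb E[\cdot\mid\mathcal H_{t,j-1}]$ takes the same value on $\zeta_t$ and on $\langle\theta_t,\hat x_n-\hat x_{j-1}\rangle$. Therefore

$$
\sum_{i=j}^n\mathbb E\zeta_{t,i}^2\le\mathbb E\langle\theta_t,\hat x_n-\hat x_{j-1}\rangle^2 .
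$$

Sum over the times in stage $j$ and use property (a):

$$
\sum_{i=j}^n\ \sum_{t:\,j(t)=j}\mathbb E\zeta_{t,i}^2\le\mathbb E\|\hat x_n-\hat x_{j-1}\|^2=\sum_{i=j}^nQ_i .
$$

This holds for every $n\ge j$. The weights $1/v_i$ are positive and nonincreasing, so summation by parts lets us insert them on both sides. Using $\sum_{j\le n}\delta_j^2=v_n/V$, we obtain

$$
\sum_t\sum_{n\ge j(t)}\frac{\delta_{j(t)}^2}{v_n}\mathbb E\zeta_{t,n}^2
\le\sum_j\delta_j^2\sum_{n\ge j}\frac{Q_n}{v_n}
=\frac1V\sum_nQ_n\le\frac{\mathbb E\|\hat x\|^2}V. \tag{11}
$$

*Step 5: Conclusion.* Apply Cauchy–Schwarz to (9), using (10) and (11):

$$
\big(\mathbb E\|\hat x\|^2\big)^2\le\big(\ell+2v_r\ln|\mathcal S|\big)\,\mathbb E\|\hat x\|^2/V.
$$

This proves (4). The last claim follows from (3). ∎

## Appendix C: Proof of Theorem IV.1

*(a)* Draw independent inputs $X_i$ from Theorem III.2, with $\rho=1$ and $r=d-1$. Let $Y_i$ be the receptions. We may assume $\mathbb E\|\hat x\|^2<\infty$.

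The projections $\hat x_i=\mathbb E[\hat x\mid Y_i]$ are independent and have mean zero, so $\mathbb E\|\hat x\|^2\ge\sum_i\mathbb E\|\hat x_i\|^2$. Unbiasedness and independence of the links give

$$
\frac1N=\mathbb E\langle X_i,\hat x\rangle=\mathbb E\big\langle\mathbb E[X_i\mid Y_i],\hat x_i\big\rangle\le\Big(\mathbb E\|\hat x_i\|^2/\Phi^-_{i,M}\Big)^{1/2}.
$$

Unbiasedness also gives $\mathbb E\|\hat x-\bar X\|^2=\mathbb E\|\hat x\|^2-1/N$. Together these prove (6). The upper bound follows by averaging the independent estimates in (5).

*(b)* The Bayes risk for the hard update is $1-\mathbb E\|\mathbb E[X\mid Y]\|^2\ge1-1/\Phi_M^-$. By (5), the estimate $\hat g/B$ has risk at most $1-1/B$. ∎

## Appendix D: Proof of Theorem IV.2

*Part (b).* Let $\bar g$ be the average of the decoded gradients. It is unbiased, and (5) gives

$$
\mathbb E\|\bar g\|^2\le(1+B/N)\|\nabla f\|^2+B(\sigma^2+G^2)/N .
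$$

Run SGD from $0$ with step $\eta\le1/(L(1+B/N))$, and output a uniformly chosen iterate. The descent inequality yields

$$
\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2\Delta}{\eta T}+\frac{L\eta B(\sigma^2+G^2)}N .
$$

Take the largest admissible $\eta$ for which the second term is at most $\varepsilon/2$.

*Part (a).* The ideas of a chain of hidden directions and of a rarely informative oracle come from [6], [7]. Those chains can be advanced with only a small correlation to the next direction. We need a chain in which every link requires constant correlation with a hard update.

*Step 1: The objective.* Write $w=(\tau,y_1,\dots,y_K,z)$, with $\tau\in\mathbb R$, $y_k\in\mathbb R^\nu$ and $z\in\mathbb R^{d-1-K\nu}$. Let $U_k$ be a unit vector in the $y_k$-space and $X_k$ a unit vector in the $z$-space. Fix the following smooth functions.

- $h(x)=e^{-\|x\|^2/2}$.
- $\beta$ is radial. It equals $1$ for $\|x\|\le\frac14$ and $0$ for $\|x\|\ge\frac12$, with negative radial derivative in between.
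- $R$ is radial and vanishes on the unit ball. Its radial derivative lies in $[0,1]$ and equals $1$ for $\|x\|\ge2$.
- $\alpha$ is nondecreasing. It equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.
- $\omega$ has values in $[0,1]$, is supported in $(0,1)$, and equals $1$ on $[\frac13,\frac23]$.

Put $\alpha_k(\tau)=\alpha(\tau-k+1)$ and $\omega_k(\tau)=\omega(\tau-k+1)$. The functions

$$
\chi_0=1-\alpha_1,\qquad \chi_k=\alpha_k-\alpha_{k+1}\ \ (1\le k\le K),\qquad \chi_{K+1}=\alpha_{K+1}
$$

form a partition of unity. Let $P_k(\tau)=\int_0^\tau\chi_k$, so that $P_k\in[0,1]$ for $1\le k\le K$.

Set $b_k=\beta(y_k-U_k)$ and $h_k=h(y_k-U_k)$, with $b_0=1$ and $h_0=b_{K+1}=0$. With $\Lambda=2+6\|\omega'\|_\infty$, define

$$
\Gamma_k=b_{k-1}h(z-X_k)+b_{k-1}\beta(z-X_k)h_k+b_kh_{k-1},
$$

$$
F=\Lambda\Big(\tau-2\sum_{k=0}^Kb_kP_k\Big)-\sum_{k=1}^K\big(b_k+\omega_k\Gamma_k\big)+R(z)+\sum_{k=1}^KR(y_k).
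$$

Informally, knowing $U_{k-1}$ exposes a pull toward $X_k$, and reaching $X_k$ exposes $U_k$.

Each block of $\nabla F$ is bounded by an absolute constant. At any $\tau$, at most two $\chi_k$ and one $\omega_k$ are active. So the Hessian is a block-diagonal matrix with bounded blocks plus a bounded number of bounded blocks. Also $F(0)=0$ and $\tau-2P_0\ge-2$. Hence, for an absolute constant $C_1$,

$$
\|\nabla^2F\|\le C_1,\qquad\|\nabla F\|^2\le C_1K,\qquad F(0)-\inf F\le C_1K. \tag{12}
$$

*Step 2: No early stationary point.* We claim that, for an absolute $c_0>0$,

$$
b_K=0\ \Longrightarrow\ \|\nabla F\|\ge c_0. \tag{13}
$$

Every term other than $R(y_k)$ contributes a nonnegative multiple of $y_k-U_k$ to $\nabla_{y_k}F$. Moreover $\langle y_k-U_k,\nabla R(y_k)\rangle\ge0$. So $\|\nabla_{y_k}F\|$ is at least the norm of any single contribution. The same holds for $z$ and $X_k$ when $\tau\in(k-1,k)$. This has two consequences.

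- (i) If $b_k\in[\frac14,\frac34]$, the term $-b_k$ bounds the gradient below by a constant.
- (ii) Suppose $-h(y_k-U_k)$ has a coefficient of at least $\frac34$, and $\|y_k-U_k\|\ge\frac14$. The gradient is again bounded below: use $R$ if $\|y_k\|\ge2$, and otherwise use $h$ at a radius in $[\frac14,3]$. The same applies to $z$ and $X_k$.

By (i), we may assume each index is *full* ($b_k>\frac34$) or *empty* ($b_k<\frac14$). Suppose all indices with $\chi_k(\tau)>0$ are of the same kind. Then $|1-2\sum_kb_k\chi_k|\ge\frac12$, so $|\partial_\tau F|\ge\Lambda/2-3\|\omega'\|_\infty=1$.

Otherwise two indices $k-1$ and $k$ are active and of different kinds. Here $k\le K$, since $K$ and $K+1$ are both empty, and $\omega_k(\tau)=1$. There are three cases.

- If $k$ is full, then $k\ge2$, and (ii) applies to the term $b_kh_{k-1}$.
- If $k-1$ is full and $\|z-X_k\|\ge\frac14$, then (ii) applies to the first term of $\Gamma_k$.
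- If $k-1$ is full and $\|z-X_k\|<\frac14$, then (ii) applies to the second term of $\Gamma_k$.

This proves (13).

*Step 3: The oracle.* Let $p\le\frac14$ satisfy $p^2K\le1$. For $1\le k\le K$, call the region $\tau\in(k-1,k)$ *cell $k$*. Outside the cells, return $\nabla F$.

In cell $k$, put $A=\omega_kb_{k-1}$ and $\gamma=h(z-X_k)$, and regard $z$ and $X_k$ as vectors of $\mathbb R^d$. Define $g_0=\nabla(F+A\gamma)$ and $g_1=Az-\nabla A$, so that

$$
\nabla F=g_0+\gamma(g_1-AX_k).
$$

The oracle returns one of three *types* of answer:

$$
g=\begin{cases}
g_0&\text{with probability }1-\gamma,\\
(g_0+g_1)/(1-pA)&\text{with probability }\gamma(1-pA),\\
-X_k/p&\text{with probability }\gamma pA.
\end{cases}
$$

Call the last type a *spike*. The answer is unbiased. Since $\gamma\|g_1\|^2=O(1)$ and $\|g_0\|^2=O(K)$, its variance is at most

$$
\mathbb E\|g-g_0\|^2\le4p^2\|g_0\|^2+4\gamma\|g_1\|^2+\frac2p+2p\|g_0\|^2\le\frac{C_2}p
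$$

for an absolute constant $C_2$.

*Step 4: Parameters.* Put $\lambda=2\sqrt\varepsilon/c_0$. Give every client the objective

$$
f(w)=\frac{C_1\lambda^2}{L}F\Big(\frac{Lw}{C_1\lambda}\Big)
$$

and the oracle $\lambda g$. From now on, queries are written in the coordinates of $F$. Set

$$
K=\Big\lfloor\frac{L\Delta}{C_1^2\lambda^2}\Big\rfloor,\quad
p=\frac{C_2\lambda^2}{\sigma^2},\quad
\ell=\Big\lfloor\frac{\Phi_M}{32}\Big\rfloor,\quad
T_0=\Big\lfloor\frac{\ell+1}{4Np}\Big\rfloor,
$$

$$
T=\lfloor KT_0/4\rfloor,\qquad \nu=\lceil3\ln(8K(T+1))\rceil .
$$

For suitable $c$ and $C$, condition (7) ensures $K\ge17$, $Np\le\frac14$, $p^2K\le1$ and $T\ge cT_*$, as well as

$$
q\ge\max\{2(2+K\nu),\ 71(NT_0+1)\}. \tag{14}
$$

By (12) and Step 3, the instance is admissible. It suffices to treat servers that use exactly $T$ rounds.

Draw all hidden vectors independently. Each $U_k$ is uniform on its sphere. Each $-X_k$ has the law from Theorem III.2 for the $z$-space and the radius $\rho=\lambda/p$. Here $r=d-2-K\nu$, so (3) and (14) give

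$$
v_1+\dots+v_r\ge\Phi_M/2,\qquad 2v_r\ln3^{NT_0+1}\le\Phi_M/32. \tag{15}
$$

*Step 5: An idealized run.* Treat the output as query $T+1$, and let the server repeat it forever. The idealized run has a *phase*, initially $1$. When a query in phase $k\le K$ satisfies $\|z-X_k\|<\frac12$, the phase increases before the query is answered, repeatedly if necessary.

In phase $k\le K$, answers are computed with $\beta(z-X_k)$ and all $b_j$, $j\ge k$, replaced by the zero function. They then depend only on $(X_j,U_j)_{j<k}$ and on $X_k$. The vector $X_k$ enters only in cell $k$, through the type probabilities and the value of a spike.

The real and idealized runs can be coupled to agree until some query in a phase $k$ has $\|y_j-U_j\|<\frac12$ for some $j\ge k$. Call this an *accident*. It requires $\langle U_j,y_j/\|y_j\|\rangle>\sqrt3/2$. While the phase is at most $j$, the idealized run is independent of $U_j$. We use the cap bound $\mathbb P(\langle U,e\rangle\ge t)\le e^{-\nu t^2/2}$, valid for a fixed unit vector $e$ [15, Lemma 2.2]. It gives

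$$
\mathbb P(\text{accident by query }T+1)\le K(T+1)e^{-3\nu/8}\le\tfrac18. \tag{16}
$$

*Step 6: Each phase is likely to be long.* Condition on $(X_j,U_j)_{j<k}$ and on the idealized run up to the start of phase $k$. These are independent of $X_k$.

Each answer is a spike with conditional probability at most $p$. By Markov's inequality, the first $T_0$ rounds of the phase contain more than $\ell$ spikes from cell $k$ with probability at most $\frac14$.

Let $E$ be the event that the phase ends after at most $T_0$ answered rounds and at most $\ell$ such spikes. Generate in advance the receptions $Y$ of $\ell$ transmissions of $-\lambda X_k/p$, and use them in order for these spikes. Condition also on the server's coins, the oracle's coins outside cell $k$, and the states, gains and noise of all other transmissions. All of these are independent of $(X_k,Y)$.

Let $S$ be a failure symbol outside $E$. On $E$, let it record the number of rounds and the types of all answers in cell $k$. It takes at most $3^{NT_0+1}$ values.

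On $E$, the pair $(Y,S)$ determines the whole phase, including the query that ends it. Let $\hat x=z/\|z\|$ for that query, and let $\hat x=0$ outside $E$. Then $\langle X_k,\hat x\rangle\ge\frac{\sqrt3}2\mathbf 1_E$. Cauchy–Schwarz, (4) and (15) yield

$$
\tfrac34\,\mathbb P(E)^2\le\mathbb P(E)\;\mathbb E\big\|\mathbb E[X_k\mid Y,S]\big\|^2\le\tfrac18\,\mathbb P(E).
$$

Thus $\mathbb P(E)\le\frac16$. Given the past, phase $k$ therefore contains more than $T_0$ answered rounds with probability at least $1-\frac14-\frac16>\frac12$.

*Step 7: Conclusion.* Call such a phase *long*, and count phases that are never reached as long. The number of long phases stochastically dominates a $\mathrm{Binomial}(K,\frac12)$ variable. By Hoeffding's inequality, it is at least $K/4$ with probability at least $1-e^{-K/8}\ge\frac78$.

In that case query $T+1$ has phase at most $K$, since $K(T_0+1)/4\ge T+1$. Together with (16), this shows that the real output has $b_K=0$ with probability at least $\frac34$. By (13),

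$$
\mathbb E\|\nabla f(\hat w)\|^2\ge\tfrac34\lambda^2c_0^2=3\varepsilon .
$$

This is an average over the hidden vectors, so some fixed choice of them satisfies the same bound. ∎
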